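# Generalization in Federated Learning: A One-Swap Proof of the Conditional Mutual Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a model trained on a few clients must perform well on clients it has never seen. Wang, Long and Mao (2025) bound the resulting generalization error by a sum of two conditional mutual information (CMI) terms, one for the selection of clients and one for the selection of their data. Their proof splits the error into two gaps and applies a variational argument to each. In this work, we give a shorter, self-contained proof that does not split the error. Swapping a client's entire training set with that of its non-participating twin shows that the first CMI term alone bounds the whole error. The only analytic tools are the Cauchy–Schwarz inequality and a second derivative in one variable. The original theorem follows with the same assumptions and constants. We also show that the constant in the remaining term is optimal for every number of clients and every sample size.

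## 1. Introduction

Federated learning trains one model on data held by many clients (McMahan et al., 2017). When the clients are drawn from a larger population, the data are sampled in two stages. Accordingly, Yuan et al. (2022) divide the generalization error into a *participation gap*, due to the sampling of clients, and an *out-of-sample gap*, due to the sampling of data within each client.

Information-theoretic analysis controls such errors through the dependence of the model on its training data (Xu & Raginsky, 2017). In the CMI framework of Steinke & Zakynthinou (2020), random bits select the training data from a larger supersample, and one measures how much the model reveals about those bits. Wang et al. (2025) carry this framework to FL with two families of bits: $V$ selects clients and $U$ selects data points. Their main result (Theorem 3.1 there), which we call the *two-term bound*, has one term for each family.

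We know of two derivations of this bound. The original one symmetrizes each gap separately and then applies the Donsker–Varadhan formula and Hoeffding's lemma to each. Filatrella et al. (2026, Corollary 9) recover it from a Wasserstein bound for hierarchical sampling, using Pinsker's inequality. Both begin by splitting the error by sampling level.

In this work, we observe that the split is unnecessary. The first term of the two-term bound conditions on the local supersamples *and* on the local selection bits. It therefore conditions on the two complete training sets between which the client bit chooses. The unchosen set is a fresh sample from a fresh client, so comparing the two sets measures the entire generalization error. Our contributions are the following.

- We prove that the first term alone bounds the error (cf. Theorem 3.1), which gives the two-term bound at once (cf. Corollary 3.1). The complete proof is in Appendices A, B.1 and B.2, and it invokes no earlier generalization bound or information inequality.
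- We recover the separate bounds on the two gaps that the original proof also provides (cf. Theorem 3.2). They are not needed for the main result.
- We determine exactly which nonnegative coefficients may multiply the two terms (cf. Theorem 4.1).

The ingredients have precedents. The same swap is one of two steps in the meta-learning analysis of Hellström & Durisi (2022), and the inequality for a single bit is known. Section 5 gives the details.

## 2. Preliminaries

**Notations.** Logarithms are natural, $0\log0=0$, and $\overline b=1-b$ for a bit $b$. The disintegrated mutual information (Negrea et al., 2019) is
$$
I^{g}(X;Y)=\mathrm{D_{KL}}\big(P_{X,Y|G=g}\,\|\,P_{X|G=g}P_{Y|G=g}\big),
$$
and $I^G(X;Y)$ is this function evaluated at $G$. As the definition requires, conditional distributions are assumed to exist.

**Federated Learning Problem Setup.** We use the setting of Wang et al. (2025). Client distributions $\mu_1,\dots,\mu_K$ on a space $\mathcal Z$ are drawn independently from a meta-distribution $\mathcal D$. Client $i$ draws a training set $S_i$ of $n$ independent points from $\mu_i$. An FL algorithm $\mathcal A$ is an arbitrary kernel $P_{W|S}$ from $S=(S_1,\dots,S_K)$ to a hypothesis $W\in\mathcal W$. It need not treat clients or data points symmetrically.

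**Generalization Error.** Given a measurable loss $\ell$, a distribution $\mu$ and a dataset $s=(z_1,\dots,z_n)$, put
$$
L_\mu(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)],\qquad
L_{\mathcal D}(w)=\mathbb E_{\mu\sim\mathcal D}[L_\mu(w)],\qquad
L_s(w)=\frac1n\sum_{j=1}^n\ell(w,z_j).
$$
The quantity to be bounded is
$$
\mathcal E_{\mathcal D}(\mathcal A)=\frac1K\sum_{i=1}^K\mathbb E\big[L_{\mathcal D}(W)-L_{S_i}(W)\big].
$$

**CMI Framework for FL.** The superclient construction consists of $2K$ i.i.d. *blocks*, indexed by $(i,b)\in[K]\times\{0,1\}$. Block $(i,b)$ contains:

- a client distribution $\tilde\mu_{i,b}\sim\mathcal D$;
- an $n\times2$ array $\widetilde Z^{i,b}$ of independent draws from $\tilde\mu_{i,b}$, with columns indexed by $\{0,1\}$;
- a uniform vector $U^{i,b}\in\{0,1\}^n$, independent of the preceding two items.

The *candidate training set* of the block is
$$
S^{i,b}=\big(\widetilde Z^{i,b}_{j,U^{i,b}_j}\big)_{j=1}^n .
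$$
A uniform vector $V\in\{0,1\}^K$, independent of the blocks, selects the participants: $\mu_i=\tilde\mu_{i,V_i}$ and $S_i=S^{i,V_i}$. Given $V$ and all the blocks, $W$ is drawn from $P_{W|S}$.

Write $\widetilde Z^i=(\widetilde Z^{i,0},\widetilde Z^{i,1})$ and $U^i=(U^{i,0},U^{i,1})$. The two CMI terms are
$$
T_V=\frac1K\sum_{i=1}^K\mathbb E\sqrt{2I^{\widetilde Z^i,U^i}(W;V_i)},
\qquad
T_U=\frac1{Kn}\sum_{i=1}^K\sum_{j=1}^n\mathbb E\sqrt{2I^{\widetilde Z^i,V_i}\big(W;U^{i,V_i}_j\big)}.
$$

## 3. Hypothesis-based CMI Bound via One Swap

The following identity takes the place of the decomposition into two gaps and of the two symmetrizations that follow it.

**Lemma 3.1.** *For a bounded loss,*
$$
\mathcal E_{\mathcal D}(\mathcal A)=\frac1K\sum_{i=1}^K\mathbb E\Big[(-1)^{V_i}\big(L_{S^{i,1}}(W)-L_{S^{i,0}}(W)\big)\Big].
$$

**Remark 3.1.** Wang et al. (2025) let $V_i$ swap two *held-out* points, which isolates the participation gap. Here $V_i$ swaps two *training sets*, which captures both gaps. Both pairs are determined by $(\widetilde Z^i,U^i)$, so the same CMI term controls either swap.

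### 3.1. Main CMI Bound

Each summand in Lemma 3.1 is the correlation of a fair sign with a quantity in $[-1,1]$ that can be computed from $(W,\widetilde Z^i,U^i)$. Such a correlation is at most the expected absolute value of the sign's posterior mean. The mutual information is an explicit function of that posterior mean, averaged over $W$. Comparing the two gives our main result.

**Theorem 3.1.** *If $\ell$ takes values in $[0,1]$, then*
$$
|\mathcal E_{\mathcal D}(\mathcal A)|\le\frac1K\sum_{i=1}^K\mathbb E_{\widetilde Z^i,U^i}\sqrt{2I^{\widetilde Z^i,U^i}(W;V_i)}.
$$

Since $T_U\ge0$, the two-term bound follows.

**Corollary 3.1** (Wang et al., 2025, Theorem 3.1). *If $\ell$ takes values in $[0,1]$, then*
$$
|\mathcal E_{\mathcal D}(\mathcal A)|\le\frac1K\sum_{i=1}^K\mathbb E_{\widetilde Z^i,U^i}\sqrt{2I^{\widetilde Z^i,U^i}(W;V_i)}
+\frac1{Kn}\sum_{i=1}^K\sum_{j=1}^n\mathbb E_{\widetilde Z^i,V_i}\sqrt{2I^{\widetilde Z^i,V_i}\big(W;U_j^{i,V_i}\big)}.
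$$

The table compares the three routes to this inequality.

| | Wang et al. (2025) | Filatrella et al. (2026) | This paper |
|---|---|---|---|
| Splitting of the error | Two gaps | Telescoping over levels | None |
| Swaps | Clients and data points | One kind per level | Clients only |
| Passage to CMI | Independent copy of each bit, Donsker–Varadhan, Hoeffding, optimization of a parameter | Wasserstein bound, total variation, Pinsker, change of conditioning | One second derivative, Cauchy–Schwarz |

### 3.2. Bounds for the Individual Gaps

The original proof also controls the participation gap and the out-of-sample gap individually. These are
$$
\mathcal E_{PG}(\mathcal A)=\frac1K\sum_{i=1}^K\mathbb E[L_{\mathcal D}(W)-L_{\mu_i}(W)],\qquad
\mathcal E_{OG}(\mathcal A)=\frac1K\sum_{i=1}^K\mathbb E[L_{\mu_i}(W)-L_{S_i}(W)].
$$
The posterior-mean calculation gives these estimates as well, when it is applied to the two swaps used by Wang et al.

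**Theorem 3.2.** *If $\ell$ takes values in $[0,1]$, then $|\mathcal E_{PG}(\mathcal A)|\le T_V$ and $|\mathcal E_{OG}(\mathcal A)|\le T_U$.*

## 4. Verification of Tightness

We test the bound on an example that can be solved exactly. Let $\mathcal Z=\mathcal W=\{-1,1\}$, with the zero-one loss $\ell(w,z)=(1-wz)/2$. Let $\widehat Z$ be the mean of all $Kn$ training points. For $t\in(0,1]$, consider the algorithm
$$
P(W=w\mid S)=\frac{1+tw\widehat Z}{2}. \tag{1}
$$
With point-mass clients, this algorithm shows that the constant in Theorem 3.1 cannot be reduced, even at the price of an arbitrarily large multiple of $T_U$.

**Theorem 4.1.** *Fix $K,n\ge1$ and $\alpha,\beta\ge0$. The inequality $|\mathcal E_{\mathcal D}(\mathcal A)|\le\alpha T_V+\beta T_U$ holds for all meta-distributions, algorithms and $[0,1]$-valued losses if and only if $\alpha\ge1$.*

**Remark 4.1.** Theorem 3.1 implies that $T_V$ is positive whenever the error is nonzero, even if all clients have the same distribution. This can be checked directly. Let every client distribution be uniform on $\{-1,1\}$, and take $K=n=t=1$ in (1). Then $W$ is the training point and $\mathcal E_{\mathcal D}(\mathcal A)=1/2$.

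The two candidate training points differ with probability $1/2$. In that case $W$ determines $V_1$, and otherwise it says nothing about $V_1$. The same reasoning applies to $U_1^{1,V_1}$ and the two entries of the selected supersample. Hence
$$
T_V=T_U=\tfrac12\sqrt{2\log2}\approx0.589,
$$
and Theorem 3.1 halves the two-term bound in this example.

The proof of Corollary 3.2 in Wang et al. (2025) asserts that $I(W;V_i\mid\widetilde Z^i,U^i)=0$ for identical clients. The example shows that this step is incorrect: identical distributions can produce different datasets, and $W$ can reveal which one was used. Their main theorem does not depend on that step.

## 5. Other Related Literature

**CMI Bounds for Two-Level Sampling.** The closest precedent for Lemma 3.1 is in meta-learning. Hellström & Durisi (2022, Theorem 1), refining Rezazadeh et al. (2021), first compare the training losses of observed and unobserved tasks, conditionally on the within-task selection bits. A second step then passes from the training loss of an unobserved task to its population loss. Our swap corresponds to their first step. In FL the model is not adapted to an unseen client, so nothing remains for the second step to bound.

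Hellström & Durisi (2022, Theorem 2) also give a one-step bound, following Chen et al. (2021). Its information term involves both kinds of selection bit jointly, and so differs from $T_V$. The Wasserstein approach of Filatrella et al. (2026) covers deeper hierarchies and Lipschitz losses, which we do not treat.

**Inequalities for a Single Selection Bit.** CMI bounds for individual samples were developed by Haghifam et al. (2020), Rodríguez-Gálvez et al. (2020) and Zhou et al. (2020). Rodríguez-Gálvez et al. (2021) derive them through total variation. Once each client's dataset is regarded as a single sample, Theorem 3.1 has the form of Zhou et al. (2020, Corollary 1), and Lemma A.1 is a bounded case of their conditional decoupling lemma.

Our proof of Lemma A.1 uses the classical quadratic bound on binary entropy, which is Pinsker's inequality against a fair coin. The comparison of posterior means with conditional information appears in Tao (2006), with the optimal constant due to Ahlswede (2007). We claim no novelty for this lemma. Our contribution is to show that one application of it per client proves the FL theorem and removes its second term, which we have not seen noted before.

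## 6. Concluding Remarks

The two-term CMI bound for FL follows from one swap of training sets and an elementary inequality for a fair bit. Its client-selection term already accounts for both levels of sampling, with an optimal constant. The argument relies on the global model being evaluated on new clients without further training. In personalized FL, the adapted model depends on the new client's data, and that dependence has to be bounded as well.

# Appendices

Appendix A proves the one technical lemma. Appendices B.1 and B.2 complete the proof of the main result. Appendices B.3 and C prove the two supplementary theorems.

## A. Technical Lemma

**Lemma A.1.** *Let $(W,G,B)$ be jointly distributed, where $B$ is a uniform bit independent of $G$. If $\Delta\in[-1,1]$ is a measurable function of $(W,G)$, then*
$$
\big|\mathbb E[(-1)^B\Delta]\big|\le\mathbb E\sqrt{2I^G(W;B)}.
$$

*Proof.* Let $M=\mathbb E[(-1)^B\mid W,G]$. The two values of $B$ have probabilities $(1\pm M)/2$ given $(W,G)$, and probabilities $1/2$ given $G$. So the density of $P_{W,B|G}$ with respect to $P_{W|G}P_{B|G}$ is $1+(-1)^BM$, and by definition
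$$
I^G(W;B)=\mathbb E[\phi(M)\mid G],\qquad
\phi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m). \tag{2}
$$
We have $\phi(0)=\phi'(0)=0$ and $\phi''(m)=1/(1-m^2)\ge1$ on $(-1,1)$. Hence $m^2\le2\phi(m)$, and this extends to $m=\pm1$ by continuity. Conditioning on $(W,G)$, and then applying Cauchy–Schwarz conditionally on $G$, gives
$$
\big|\mathbb E[(-1)^B\Delta]\big|=|\mathbb E[M\Delta]|\le\mathbb E|M|\le\mathbb E\sqrt{\mathbb E[M^2\mid G]}\le\mathbb E\sqrt{2I^G(W;B)}.\qquad\square
$$

## B. Omitted Proofs in Section 3

### B.1. Proof of Lemma 3.1

For each value of $V$, the $K$ selected and $K$ unselected blocks are independent with the same fixed law. The same is therefore true unconditionally. Since $W$ is generated from the selected blocks, it is independent of the unselected block $(i,\overline V_i)$.

Each data point in that block is distributed as $Z\sim\mu$ with $\mu\sim\mathcal D$. Thus $\mathbb E[L_{\mathcal D}(W)]=\mathbb E[L_{S^{i,\overline V_i}}(W)]$, and
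$$
\mathbb E\big[L_{\mathcal D}(W)-L_{S_i}(W)\big]
=\mathbb E\big[L_{S^{i,\overline V_i}}(W)-L_{S^{i,V_i}}(W)\big]
=\mathbb E\Big[(-1)^{V_i}\big(L_{S^{i,1}}(W)-L_{S^{i,0}}(W)\big)\Big].
$$
Averaging over $i$ proves the lemma. $\square$

### B.2. Proof of Theorem 3.1 and Corollary 3.1

Fix $i$ and take
$$
B=V_i,\qquad G=(\widetilde Z^i,U^i),\qquad \Delta=L_{S^{i,1}}(W)-L_{S^{i,0}}(W).
$$
The bit $B$ is uniform and independent of $G$. Both candidate training sets are functions of $G$, so $\Delta$ is a function of $(W,G)$, with values in $[-1,1]$. Applying Lemma A.1 to each summand of Lemma 3.1 yields
$$
|\mathcal E_{\mathcal D}(\mathcal A)|\le T_V\le T_V+T_U.\qquad\square
$$

### B.3. Proof of Theorem 3.2

Let $H_j^{i,b}=\widetilde Z^{i,b}_{j,\,1-U_j^{i,b}}$ be the held-out point in row $j$ of block $(i,b)$. Condition on all client distributions and all selection bits. The supersample entries are then independent, and $W$ is generated from entries that are not held out. So $H_j^{i,V_i}$ conditionally has law $\mu_i$ and is independent of $W$. Together with the independence shown in Appendix B.1, this gives
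$$
\mathbb E\,\ell(W,H_j^{i,V_i})=\mathbb E\,L_{\mu_i}(W),\qquad
\mathbb E\,\ell(W,H_j^{i,\overline V_i})=\mathbb E\,L_{\mathcal D}(W).
$$
Substituting into the definitions of the gaps, we obtain the two identities of Wang et al.:
$$
\mathcal E_{PG}(\mathcal A)=\frac1K\sum_{i}\mathbb E\Big[(-1)^{V_i}\big(\ell(W,H_1^{i,1})-\ell(W,H_1^{i,0})\big)\Big],
$$
$$
\mathcal E_{OG}(\mathcal A)=\frac1{Kn}\sum_{i,j}\mathbb E\Big[(-1)^{U_j^{i,V_i}}\big(\ell(W,\widetilde Z^{i,V_i}_{j,1})-\ell(W,\widetilde Z^{i,V_i}_{j,0})\big)\Big].
$$
In the first sum take $B=V_i$ and $G=(\widetilde Z^i,U^i)$. In the second take $B=U_j^{i,V_i}$ and $G=(\widetilde Z^i,V_i)$. In both cases $B$ is uniform given $G$, and the loss difference is a $[-1,1]$-valued function of $(W,G)$. Lemma A.1 gives both bounds. $\square$

## C. Omitted Proof in Section 4

### C.1. Proof of Theorem 4.1

If $\alpha\ge1$, the inequality follows from Theorem 3.1.

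For the converse, use algorithm (1), and let $\mathcal D$ be uniform on the two point masses $\delta_{-1}$ and $\delta_1$. Every entry of $\widetilde Z^{i,b}$ then equals a single sign $X_{i,b}$. These signs are independent and uniform, and $\widehat Z=\frac1K\sum_iX_{i,V_i}$. Since $L_{\mathcal D}\equiv1/2$ and $\mathbb E[W\mid S]=t\widehat Z$,
$$
\mathcal E_{\mathcal D}(\mathcal A)=\frac12\mathbb E[W\widehat Z]=\frac t2\mathbb E[\widehat Z^2]=\frac t{2K}.
$$
The training data do not depend on $U$. Hence $U$ is independent of $W$, $V$ and the supersamples jointly, and $T_U=0$.

To compute $T_V$, put $G=(\widetilde Z^i,U^i)$. Averaging (1) over the other clients gives
$$
P(W=w\mid G,V_i)=\frac12\Big(1+\frac tK\,wX_{i,V_i}\Big).
$$
If $X_{i,0}=X_{i,1}$, this does not depend on $V_i$, so $I^G(W;V_i)=0$. Otherwise $X_{i,V_i}=(-1)^{V_i}X_{i,0}$, and Bayes' rule gives
$$
\mathbb E[(-1)^{V_i}\mid W,G]=\frac tK\,WX_{i,0}.
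$$
As $\phi$ is even, (2) then gives $I^G(W;V_i)=\phi(t/K)$. Each case has probability $1/2$, so $T_V=\frac12\sqrt{2\phi(t/K)}$.

The assumed inequality therefore forces
$$
\alpha\ge\frac{t/K}{\sqrt{2\phi(t/K)}}\qquad\text{for all }t\in(0,1].
$$
Since $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$, the right side tends to $1$ as $t\to0$. Hence $\alpha\ge1$. $\square$
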